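\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}

\title{Sparse graphs with exchangeable nodes:\\
a de Finetti theorem for degree-preserving marginalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph model that is exchangeable in its nodes and projective under node
deletion is dense or empty. Caron and Fox obtained sparse graphs by changing the
symmetry. We keep the symmetry and change the marginalization. A node is removed
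by joining its edges in random pairs, so that the other nodes keep their
degrees; one dangling edge takes care of parity. Every degree distribution is
then compatible with exact node exchangeability and exact projectivity. We
characterize all families of random multigraphs with these two properties. They
form the closed convex hull of an explicit class, in which finitely many
configuration models are tied together by finitely many paths and nodes may carry
private loops. If the mean degree is finite, a family has no bottleneck (a
macroscopic set of even-degree nodes cut off by $o(n)$ edges) if and only if it
is, up to private loops, a mixture of configuration models with i.i.d.\ degrees
that are not unions of cycles. If all degrees are odd, this mixture
representation holds without further assumptions. The proof represents the graph
by points on circles and shows that the points of one node are conditionally
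i.i.d.
\end{abstract}

\noindent\textbf{Keywords:} random graphs, exchangeability, projectivity,
configuration model, de Finetti theorem.

\section{Introduction}\label{sec:intro}

A network model assigns a law $\pi_n$ to graphs on $n$ nodes. One would like the
node labels to carry no information, $\pi_{n-1}$ to be a marginal of $\pi_n$, and
the graphs to be sparse. If marginalizing a node means deleting it, these
requirements conflict: the Aldous--Hoover theorem \citep{Aldous,Hoover} leaves
only dense and empty graphs \citep{OrbanzRoy}.

\citet{CaronFox} resolved the conflict by passing from adjacency matrices to
exchangeable random measures in the sense of \citet{Kallenberg}. Their
construction grew into the theory of graphexes \citep{VeitchRoy,BCCH,BCCV}, and
edge exchangeability provides a second route \citep{CCB,CraneDempsey}. The
generalized gamma graphs of Caron and Fox, in their power-law regime, have a
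diverging mean degree and an exponent between $1$ and $2$ \citep{CPR}. Projective
models with bounded mean degree have been built by tying the sample to latent
coordinates \citep{HLK,SpencerShalizi}, and further symmetries are studied by
\citet{HSK} and \citet{RinkeWeber}. We know of no representation theorem for
projective models with bounded mean degree in which the nodes themselves are
exchangeable.

The obstruction lies in the deletion. Suppose that some rule for removing node
$n$ maps $\pi_n$ to $\pi_{n-1}$ and lowers the total degree of the other nodes by
$L_n$ on average. Exchangeability gives
\[
\E_{\pi_n}[\deg(1)]-\E_{\pi_{n-1}}[\deg(1)]=\frac{L_n}{n-1}.
\]
For deletion in a graph without loops, $L_n$ is the mean degree, which is
therefore proportional to $n-1$. This suggests using a rule that preserves the
degrees of the remaining nodes. If such a rule touches only the edges at the
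removed node, it has to join them in pairs. If it treats these edges
symmetrically and ignores the rest of the graph, the pairing has to be uniform.
We call this operation \emph{splicing}. When edges record flows or routes, it
amounts to bypassing an unobserved intermediary. Nodes of odd degree are
accommodated by allowing one dangling edge.

We call a family $(\pi_n)$ \emph{consistent} if it is exchangeable in the nodes
and projective under splicing. Our results are the following.

\begin{itemize}
\item \textbf{Sparsity and power laws.} Every degree distribution occurs in a
consistent family, namely in the configuration model with i.i.d.\ degrees
(Proposition~\ref{prop:consistent}).

\item \textbf{Classification.} The consistent families are exactly the limits of
mixtures of \emph{bridged configuration models}. No moment or regularity
condition is needed (Theorem~\ref{thm:class}).

\item \textbf{A de Finetti theorem.} A consistent family with finite mean degree
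and no bottleneck is exactly a mixture of configuration models, up to private
loops. The converse holds except for unions of cycles
(Theorem~\ref{thm:definetti}).

\item \textbf{Latent structure.} A consistent family with even degrees is
generated by points on circles. The points of a node are i.i.d.\ given a latent
class, and distinct classes occupy disjoint sets (Theorem~\ref{thm:circles}).

\item \textbf{Finite populations.} A spliced sample of fixed size from \emph{any}
large graph of bounded degree is close to a mixture of bridged configuration
models of bounded complexity (Corollary~\ref{cor:finite}).
\end{itemize}

The main idea is as follows. Once a pairing is fixed at every node, the graph
decomposes into circuits, which become circles as $n\to\infty$. By Lebesgue's
differentiation theorem, the nodes just to the left of a typical point of a circle
have the same statistics as those just to its right. But the pairing at a node was
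arbitrary, so any two of its edges can be made to play the roles of left and
right. The same statistics are therefore seen behind all edges of the node. We
show that this forces the points of the node to be conditionally independent.

Splicing is the splitting-off operation of graph theory, and its inverse is the
degree-preserving growth step of \citet{Kharel} and \citet{EKMT}, from whom we
take the treatment of parity. For permutations it is the projection that defines
virtual permutations \citep{KOV}, which \citet{JohnsonPal} used to grow random
regular graphs. The representation of one exchangeable virtual permutation by
points on circles is known \citep{Tsilevich,NajnudelNikeghbali}; it corresponds to
graphs with all degrees equal to two. The idea of deriving a class of models from
a sampling scheme is developed by \citet{Orbanz} and \citet{BCCV}. Our
contribution is the classification for arbitrary degrees.

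Section~\ref{sec:background} collects the tools and Section~\ref{sec:models}
defines the models. The main theorems are stated in Section~\ref{sec:general}.
Section~\ref{sec:special} treats special cases, including models with a
continuous latent space. The proofs of the main theorems are in the appendices.

\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes total variation distance.

\subsection{Exchangeability and differentiation}

We use de Finetti's theorem in the following form
\citep[Chapter~1]{Kallenberg}. Let $Z,Y_1,Y_2,\dots$ take values in Borel spaces,
with a joint law that is invariant under permutations of the $Y_i$. Then the $Y_i$
have a limiting empirical law $Q$, the \emph{directing measure}, and they are
i.i.d.\ with law $Q$ given $(Z,Q)$.

The next lemma is the one-sided Lebesgue differentiation theorem, transported by
the distribution function of $\lambda$.

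\begin{lemma}\label{lem:lebesgue}
Let $\lambda$ be a finite non-atomic measure on an interval and let $f$ be bounded
and measurable. For $\lambda$-almost every $x$,
$\lambda(J)^{-1}\int_Jf\,d\lambda\to f(x)$ as $J$ runs through the intervals with
endpoint $x$ and $0<\lambda(J)\to0$.
\end{lemma}

\subsection{Stubs and matchings}

An edge consists of two \emph{stubs}, or half-edges. Let $M$ be a perfect matching
of a finite set of stubs. To \emph{join through} a pair $\{s,t\}$ is to replace
the edges $\{u,s\}$ and $\{t,v\}$ by $\{u,v\}$, or to delete $\{s,t\}$ if it is an
edge. Joins through disjoint pairs commute. We often use the following fact.
\begin{equation}\label{eq:uniform}
\text{Joining a uniform matching through fixed disjoint pairs gives a uniform
matching.}
\end{equation}
It holds because the resulting law is invariant under all permutations of the
remaining stubs.

\section{Statistical network models}\label{sec:models}

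\subsection{Splicing}

Graphs may have loops and multiple edges. Node $i$ has $k_i<\infty$ stubs and an
attribute $a_i$ in a countable set. If $\sum_ik_i$ is odd, there is one further
stub, the \emph{sink}, which belongs to no node. A \emph{graph} on $[n]$ consists
of these data and a perfect matching of all the stubs, up to renumbering the stubs
at each node.

\begin{definition}[Splicing]
A node $v$ is \emph{spliced} in two steps.
\begin{enumerate}
\item If $k_v$ is odd, give $v$ one more stub. This is the sink if there is one.
Otherwise it is one end of a new edge, whose other end becomes the sink.
\item Pair the stubs of $v$ uniformly at random, join through the pairs, and
remove $v$.
\end{enumerate}
\end{definition}

By \eqref{eq:uniform}, loops at $v$ do not affect the law of the result.

\begin{definition}[Consistent family]
A sequence $\pi=(\pi_n)_{n\ge1}$ of laws of graphs on $[n]$ is \emph{consistent}
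if each $\pi_n$ is invariant under permutations of $[n]$, and splicing node $n$
maps $\pi_n$ to $\pi_{n-1}$.
\end{definition}

Families are said to converge if their $n$th laws converge in total variation for
each $n$. The consistent families form a closed convex set. In a consistent family
the law of the degree of a node does not depend on $n$. If its mean is finite, the
expected number of edges is $O(n)$.

\subsection{Configuration families}

Let $p$ be a law on triples $(a,\ell,k)$. Each node independently draws from $p$
an attribute $a$, a number $\ell$ of \emph{private loops} and a number $k$ of
\emph{free stubs}. Its degree is $k+2\ell$. All free stubs, together with the sink
if there is one, are matched uniformly. We call this the \emph{configuration
family} with parameter $p$. When $\ell=0$ it is the configuration model of
\citet{Bollobas80} with i.i.d.\ degrees.

If $k\in\{0,2\}$ almost surely and $p(k=2)>0$, the free stubs form a union of
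cycles. All other configuration families are called \emph{proper}.

\subsection{Bridged configuration families}

A \emph{skeleton} is a finite multigraph $H$ with even degrees. We call its
vertices \emph{sites} and its stubs \emph{ports}. Each site is declared to be a
\emph{block} or a \emph{wire}, and wires have exactly two ports. Let $p$ be a law
on quadruples $(b,a,\ell,k)$, where $b$ is a site. We require that $k=2$ at wires,
and that odd values of $k$ occur in at most one block $b_0$.

Each node draws a quadruple from $p$ independently and receives its private loops.
The sites are then treated independently.
\begin{itemize}
\item In a block, the ports and the free stubs of its nodes are matched uniformly.
The sink, if present, takes part in the matching of $b_0$.
\item In a wire, its nodes are placed in uniformly random order along a path from
one port to the other.
\end{itemize}
Finally we join through every edge of $H$. The result is the \emph{bridged
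configuration family} with parameters $(H,p)$. The number of edges between
different sites is at most the number of edges of $H$, whatever the value of $n$.

\begin{proposition}\label{prop:consistent}
Every bridged configuration family, and in particular every configuration family,
is consistent.
\end{proposition}

\begin{proof}
Exchangeability is clear. Since joins commute, node $n$ may be spliced inside its
site before we join through $H$. In a block this leaves a uniform matching, by
\eqref{eq:uniform}. In a wire it leaves a uniform order.
\end{proof}

\section{General properties}\label{sec:general}

\subsection{Classification}

\begin{theorem}[Classification of consistent families]\label{thm:class}
A family is consistent if and only if it is a limit of finite mixtures of bridged
configuration families.
\end{theorem}

Bridged configuration models thus play the role that stochastic block models play
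for dense exchangeable graphs. The theorem also has content for deterministic
graphs.

\begin{corollary}\label{cor:finite}
For all $\Delta$, $n$ and $\eta>0$ there is an integer $B$ with the following
property. Let $G$ be a graph without attributes, with at least $B$ nodes and with
degrees at most $\Delta$. Number its nodes uniformly at random and splice them in
decreasing order until $n$ remain. The law of the result is within $\eta$ of a
mixture of bridged configuration models whose skeletons have at most $B$ sites and
$B$ edges.
\end{corollary}

\begin{proof}
Otherwise take a counterexample for each $B\ge n$. Along a subsequence, the laws of
the samples of every size converge, and the limit is a consistent family. By
Theorem~\ref{thm:class}, its $n$th law is within $\eta/2$ of a fixed finite mixture
of bridged configuration models. This is a contradiction for large $B$.
\end{proof}

\subsection{A de Finetti theorem}

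Call a node \emph{active} if it is adjacent to another node. For a graph $G$ on
$[n]$, consider the sets $S$ of even-degree nodes such that $S$ and
$[n]\setminus S$ each contain at least $\varepsilon n$ active nodes. Let
$\beta_\varepsilon(G)$ be the least number of edges leaving such a set, or $\infty$
if there is none.

\begin{definition}
A family \emph{has no bottleneck} if, for every $\varepsilon>0$,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\
\pi_n(\beta_\varepsilon\le\delta n)=0 .
\]
\end{definition}

This is weaker than expansion, since it concerns only macroscopic sets and only
nodes of even degree.

\begin{theorem}[de Finetti theorem for sparse graphs]\label{thm:definetti}
Let $\pi$ be a consistent family with finite mean degree.
\begin{enumerate}
\item[(a)] The family $\pi$ has no bottleneck if and only if it is a mixture of
proper configuration families.
\item[(b)] In general $\pi=w\pi^{\mathrm c}+(1-w)\pi^{\mathrm b}$ for some
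$w\in[0,1]$. Here $\pi^{\mathrm c}$ is a mixture of proper configuration families,
and $\pi^{\mathrm b}$ is a consistent family with
\begin{equation}\label{eq:bottleneck}
\lim_{\varepsilon\downarrow0}\ \inf_{\delta>0}\ \liminf_{n\to\infty}\
\pi^{\mathrm b}_n(\beta_\varepsilon\le\delta n)=1 .
\end{equation}
\end{enumerate}
\end{theorem}

The hypothesis in (a) is asymptotic, but the conclusion is exact. Suppose for
instance that it holds and that $\pi_n(\text{node 1 has a loop})\to0$. Then for
every $n$, given the degrees and the attributes, the graph is a uniform matching of
the stubs. The attributes can influence the network only through the degrees.

\subsection{Representation by points on circles}

Both theorems rest on a structural result, which we state here for even degrees.
Proposition~\ref{prop:structure} gives the general form. Let $\mathbb T$ be a
countable disjoint union of circles.

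\begin{theorem}[Latent classes]\label{thm:circles}
Let $\pi$ be a consistent family with even degrees. There exist, jointly random,
a measurable map $\chi:\mathbb T\to[0,1]$, a law $p$ on quadruples
$(\xi,a,\ell,d)$, and a probability kernel $(\nu_\xi)$ on $\mathbb T$, such that
\[
\nu_\xi\big(\chi^{-1}\{\xi\}\big)=1\qquad\text{$p$-almost surely on $\{d\ge1\}$,}
\]
and such that the following construction has law $\pi_n$ for every $n$. Given
$(\chi,p,\nu)$, each node $i$ independently draws $(\xi_i,a_i,\ell_i,d_i)$ from
$p$ and then $d_i$ i.i.d.\ points from $\nu_{\xi_i}$. All points are almost surely
distinct. Each arc between cyclically consecutive points gives an edge between
their nodes, and node $i$ receives $\ell_i$ further loops.
\end{theorem}

Exchangeability alone would allow any symmetric joint law for the points of a node.
The theorem says that these points are conditionally independent, and that any one
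of them determines the class. The condition is necessary; we do not claim that
every triple $(\chi,p,\nu)$ yields a consistent family.

\section{Special cases}\label{sec:special}

\subsection{Power laws}

Give each node an independent sociability $w$ with a Pareto density proportional to
$w^{-\gamma}$ on $[1,\infty)$, and a $\mathrm{Poisson}(w)$ number of free stubs.
The resulting configuration family is consistent, and its degree distribution is a
power law with exponent $\gamma$. Every $\gamma>1$ is allowed, and the mean degree
is finite for $\gamma>2$.

\subsection{Odd degrees}

\begin{corollary}\label{cor:odd}
Every consistent family in which all degrees are odd is a mixture of configuration
families.
\end{corollary}

No moment condition is needed; the proof is in Appendix~\ref{app:oneclass}. For
example, the cubic configuration model is the only consistent family of cubic
graphs without attributes in which the probability of a loop at node $1$ tends to
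zero.

\subsection{Latent space models}

The closure in Theorem~\ref{thm:class} contains models with a continuous geometry.
Let $g$ be a kernel such that, for distinct points $\theta_1,\dots,\theta_n$, the
matrix $(g(\theta_i,\theta_j))$ is positive definite and its inverse $A$ satisfies
$C_{ij}:=-A_{ij}\ge0$ for $i\ne j$. An example is
$g(\theta,\theta')=e^{-|\theta-\theta'|}$ on $\mathbb R$.

Draw i.i.d.\ triples $(\theta_i,a_i,k_i)$, where $\theta_i$ has a non-atomic law
and $k_i$ is even. Put each node in a block of its own. Draw a loopless skeleton on
these blocks, with edge multiplicities $h_{ij}$ and even degrees $h_i$, with
probability proportional to
\begin{equation}\label{eq:soup}
\prod_{i<j}\frac{C_{ij}^{h_{ij}}}{h_{ij}!}\ \prod_i\frac{(h_i-1)!!}{A_{ii}^{h_i/2}} .
\end{equation}
These weights sum to at most $\E\exp(\sum_{i<j}C_{ij}|\phi_i\phi_j|)<\infty$, where
the $\phi_i\sim\mathcal N(0,1/A_{ii})$ are independent. The law \eqref{eq:soup} is
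that of the crossing numbers of a Markov loop soup. The computation below expresses
its known trace and re-pairing properties \citep{LeJan,Werner}.

\begin{proposition}
The resulting family is consistent.
\end{proposition}

\begin{proof}
Exchangeability is clear. After node $n$ is spliced, its block pairs its ports
uniformly. Let $r_{ij}$ be the number of pairs leading to sites $i\le j$. There are
$\prod_ih_{in}!/(\prod_{i\le j}r_{ij}!\prod_i2^{r_{ii}})$ pairings with these
counts, out of $(h_n-1)!!$. So the factors of \eqref{eq:soup} that involve $n$
become
\[
\prod_{i<j}\frac{c_{ij}^{r_{ij}}}{r_{ij}!}\prod_i\frac{(c_{ii}/2)^{r_{ii}}}{r_{ii}!},
\qquad c_{ij}=\frac{C_{in}C_{jn}}{A_{nn}} .
\]
Summing with $h_{ij}+r_{ij}$ fixed replaces $C_{ij}$ by $C_{ij}+c_{ij}$. Skeleton
loops at a block can be dropped, by \eqref{eq:uniform}. If $h$ ports remain at site
$i$, the sum over $r_{ii}$ equals $\E[\phi_i^he^{c_{ii}\phi_i^2/2}]$, which is
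proportional to $(h-1)!!\,(A_{ii}-c_{ii})^{-h/2}$. We obtain \eqref{eq:soup} for the
Schur complement of $A$, which is the inverse of $(g(\theta_i,\theta_j))_{i,j<n}$.
\end{proof}

For the exponential kernel and $n=2$, the skeleton is empty with probability
$(1-e^{-2|\theta_1-\theta_2|})^{1/2}$. Distant nodes are thus rarely adjacent,
whatever their degrees.

\section{Discussion}

\citet{CaronFox} pointed out a resemblance between their urn scheme and the
configuration model. In fact a rank-one multigraph such as theirs is a
configuration model given its degrees \citep[Theorem~7.5]{Janson}. There, uniform
wiring is a modeling choice. Theorem~\ref{thm:definetti} shows that under splicing
it is forced, as long as the mean degree is finite and there is no bottleneck.
Communities and geometry remain possible, but only if the graph has cuts with
$o(n)$ edges.

Invariance under re-pairing also underlies the Poisson--Dirichlet law for
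split-merge dynamics \citep{DMZZ}. In that setting the two points to be re-paired
are independent by definition. Here their conditional independence is the main
thing to be proved.

Some limitations should be noted. Theorem~\ref{thm:class} gives a dense explicit
class, not a parametrization of the extreme points. We obtain no rate for the size
of the bottleneck. Our graphs are undirected and may have multiple edges. Finally,
the sink is a nonlocal device, and it is the reason why all odd nodes lie in one
block. It plays no role when the degrees are even.

\appendix

\section{Reduction to an array of passes}\label{app:array}

\subsection{Private loops}

Let $(G_n)$ be the chain in which $G_n\sim\pi_n$ and, given $(G_m)_{m\ge n}$, the
graph $G_{n-1}$ is obtained by splicing node $n$. It exists by Kolmogorov's
theorem. The number of loops at node $i$ in $G_m$ is nonincreasing in $m$; let
$\ell_i$ be its limit. Remove $\ell_i$ loops at each node $i$ of $G_n$, and append
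$\ell_i$ to the attribute.

The new graphs are exchangeable, because the law of $(G_m)_{m\ge n}$ is invariant
under permutations of $[n]$. They are projective, because the $\ell_i$ are functions
of $(G_m)_{m\ge n}$ and loops do not affect splicing. They satisfy
\begin{equation}\label{eq:noloops}
\pi_n(\text{node $1$ has a loop})\to0 .
\end{equation}
Restoring the loops as private loops recovers the original family, and changes
neither parities nor $\beta_\varepsilon$. We therefore assume \eqref{eq:noloops}
from now on.

\subsection{Arrays}

An \emph{array} $M$ on a countably infinite set of nodes consists of the following.
Node $i$ has a mark $m_i$ and stubs numbered $1,\dots,2d_i$. The pairs
$\{1,2\},\{3,4\},\dots$ are its \emph{passes}, and $\bar s$ denotes the other stub
in the pass of $s$. For each finite set $S$ of nodes there is a perfect matching
$M_S$ of their stubs. For $S\subset T$, the matching $M_S$ is obtained from $M_T$ by
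joining through the passes of $T\setminus S$. A pass \emph{lies on} the edge of
$M_S$ into which it is joined, if there is one.

The mark says whether the node is \emph{real} or \emph{auxiliary}. For a real node
it gives the attribute and designates at most one stub as \emph{spare}. A stub is
\emph{open} if it is spare or belongs to an auxiliary node. To \emph{close} $M_S$,
for a set $S$ of real nodes, is to pair its spare stubs in the order of the nodes
and join through the pairs. An unpaired spare stub becomes the sink.

If $\sigma$ permutes the stubs of a finite set $S$, the array $M^\sigma$ is obtained
by applying $\sigma$ to every $M_T$ with $T\supset S$ and recomputing the other
matchings.

\begin{lemma}\label{lem:array}
There is a random array with the following properties.
\begin{enumerate}
\item[(A1)] Its law is invariant under permutations of the nodes. Nodes are real or
auxiliary according to independent fair coins, and auxiliary nodes have $d=2$.
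\item[(A2)] Given $d_i$, its law is invariant under $M\mapsto M^\sigma$ for each
permutation $\sigma$ of the stubs of $i$, the designation of the spare stub being
carried along.
\item[(A3)] Given the marks and degrees in a finite set $S$, its law is invariant
under each permutation of the open stubs of $S$, the marks being unchanged.
\item[(A4)] Given which nodes are real, closing $M_S$ for any $n$ real nodes yields
a graph with law $\pi_n$.
\item[(A5)] Almost surely, on every edge of every $M_S$ lies a pass of some node
outside $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G\sim\pi_N$. Give each odd node a spare stub, and add $N$ auxiliary nodes with
four stubs each. Match the open stubs and the sink of $G$, if any, uniformly at
random, and merge the two edges at the sink. Number the $2N$ nodes, and the stubs at
each node, uniformly at random. For each $n$, the laws of the marks and the matching
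induced on the first $n$ nodes are tight in $N$. Pass to a subsequence along which
all of them converge. The limit defines an array, and it inherits (A1)--(A3).

For (A4), fix $n$ real nodes at level $N$. Splicing the other nodes of $G$ in
uniformly random order gives the law $\pi_n$. This splicing can be described as
follows. List the old sink (if any), the spare stubs of the $r$ removed odd nodes in
their order of removal, and the new sink (if any). Match the list in consecutive
pairs, and join through uniform pairings at the removed nodes. Closing $M_S$ is the
same operation except that the list is matched uniformly, by \eqref{eq:uniform}.

The two matchings of the list have the same law unless $r\ge1$ and both sinks are
present. In that case the first is the second conditioned on the sinks not being
matched together. The total variation error is thus at most
$\E[(r+1)^{-1};\,r\ge1]$. This tends to zero, because by de Finetti's theorem $r$
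either stays zero or tends to infinity.

For (A5), call an edge permanent if no pass lies on it. The events that a given stub
is permanently matched to a stub of node $j$ are disjoint. They have equal
probabilities as $j$ ranges over the other nodes, so they are null. Hence permanent
edges are loops. A permanent loop has no open stub: exchanging that stub with a stub
of another auxiliary node would give a permanent edge between two nodes, contrary to
(A3). Any other permanent loop survives closing, which is excluded by (A4) and
\eqref{eq:noloops}.
\end{proof}

\section{Proof of the representation}\label{app:circles}

\subsection{Circles}

Index the nodes by $R\cup\N$, where $R=\{-1,-2,\dots\}$ is a set of \emph{reference}
nodes and $\N=\{1,2,\dots\}$. Put $R_q=\{-1,\dots,-q\}$. Following edges and passes
alternately partitions the passes of each $M_S$ into closed circuits. These are
compatible as $S$ grows. So the set of all passes is partitioned into
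\emph{circuits}, each cyclically ordered up to reversal.

Almost surely, for every finite $S$ and every edge $e$ of $M_S$,
\begin{equation}\label{eq:positive}
\text{the nodes whose first pass lies on $e$ have positive frequency in $R$ and in
$\N$.}
\end{equation}
To see this, record for each $j\notin S$ the edges of $M_S$ on which its passes lie.
This sequence is exchangeable jointly with $M_S$. By (A5), its directing measure
charges the event that some pass lies on $e$. Permuting the passes of one node
changes neither $M_S$ nor the other terms. So by (A2) the directing measure is
symmetric in the passes, and \eqref{eq:positive} follows.

In particular, every circuit contains reference passes. Use the first of them as an
origin and to orient the circuit, and number the circuits in order of appearance.
The coordinate of a pass is the frequency of reference nodes whose first pass lies
on the arc from the origin to it. By \eqref{eq:positive} the coordinate is strictly
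increasing along the circuit. After rescaling, this embeds the circuits in the
circles of $\mathbb T$.

A stub $s$ thus has a \emph{point} $x_s\in\mathbb T\times\{+,-\}$, whose sign is the
direction in which its edge leaves. Write $\bar x$ for $x$ with the sign reversed, so
that $x_{\bar s}=\bar x_s$. Every $M_S$ is read off from the points by connecting
consecutive passes.

For $i\in\N$ let $Y_i=(m_i,d_i,x_{i1},\dots,x_{id_i})$, where the points are those of
the stubs $1,3,\dots,2d_i-1$. This is a fixed function of the array restricted to
$R\cup\{i\}$. Hence the $Y_i$ are i.i.d.\ with some law $Q$, given the
$\sigma$-field $\cG$ generated by $Q$ and the array restricted to $R$. We work
conditionally on $\cG$ and write, on $\{d\ge1\}$,
\[
Q=\lambda(dx_1)\,K(x_1)(dm,dd,dx_2,\dots,dx_d).
\]
Thus $K(x)$ is the law of the rest of a node whose first point is $x$.

Permuting or reversing the passes of a node of $\N$ does not alter $\cG$. By (A2), $Q$
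is invariant under these operations, which also act on the mark. Consequently
$\lambda$ is invariant under reversal, and the law of each $x_s$ is absolutely
continuous with respect to $\lambda$. Also $\lambda$ is non-atomic, since distinct
passes have distinct positions.

Let the \emph{cell} $I_q(x)$ be the set of points, of either sign, that can be reached
from $x$ along its circle without meeting a pass of $R_q$. There are countably many
cells. By \eqref{eq:positive},
\begin{equation}\label{eq:separate}
\text{two distinct passes of nodes of $\N$ lie on distinct edges of $M_{R_q}$ for large
$q$.}
\end{equation}

The \emph{$q$-address} of a point is the first stub of $R_q$ met when moving from it in
the direction of its sign, or a blank symbol if there is none. The \emph{$q$-type} of a
node consists of $m$, $d$ and the $q$-addresses of $x_2,\dots,x_d$. It takes countably
many values. Let $K_q(x)$ be its law under $K(x)$. Given $\cG$, the addresses refine as
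$q$ grows, and together they determine the point almost surely, by the definition of
the coordinate. So for $x,y$ outside a $\lambda$-null set,
\begin{equation}\label{eq:monotone}
\|K_q(x)-K_q(y)\|\uparrow\|K(x)-K(y)\|\qquad(q\to\infty).
\end{equation}

\subsection{Stability under re-pairing}

A permutation of stubs may cut and reassemble the circles, and it may change $\cG$.
The next lemma shows that the statistics seen behind a stub are nevertheless
preserved. A superscript $\sigma$ marks quantities computed from $M^\sigma$.

\begin{lemma}\label{lem:stable}
Let $S\subset\N$ be finite, let $\sigma$ be a permutation of its stubs as in (A2) or
(A3), and let $s$ be a stub of $S$. Almost surely, as $q\to\infty$,
\[
\big\|K_q(x_s)-K_q^\sigma(x^\sigma_{\sigma s})\big\|\to0
\qquad\text{and}\qquad
\big\|K_q(\bar x_s)-K_q^\sigma(\bar x^\sigma_{\sigma s})\big\|\to0 .
\]
\end{lemma}

\begin{proof}
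Let $e_n(s)$ be the edge at $s$ in $M_{R_n\cup S}$. Let $P^+_{n,s}$ be $Q$ conditioned
on the first pass lying on $e_n(s)$ with stub $1$ pointing away from $s$. Define
$P^-_{n,s}$ likewise, with stub $1$ pointing towards $s$.

The conditioning events say that $x_1$ lies in an interval with endpoint $x_s$,
respectively $\bar x_s$. These intervals have positive $\lambda$-measure by
\eqref{eq:positive} and reversal invariance. Their measure tends to zero by
\eqref{eq:separate}. Lemma~\ref{lem:lebesgue} and Scheff\'e's lemma show that, as
$n\to\infty$,
\begin{equation}\label{eq:limit}
\text{the law of the $q$-type under $P^+_{n,s}$, $P^-_{n,s}$ tends to $K_q(x_s)$,
$K_q(\bar x_s)$}
\end{equation}
in total variation. By the law of large numbers, $P^\pm_{n,s}$ gives the frequencies
among those $j\in\N\setminus S$ that satisfy the condition. The condition is read from
$M_{R_n\cup S\cup\{j\}}$. It therefore selects the same nodes for $(M,s)$ as for
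$(M^\sigma,\sigma s)$.

For a stub $t$ of $S$, let $B_{q,t}$ be the event that some pass other than the first
lies on $e_q(t)$, and put
\[
h_q(s,t)=\limsup_{n\to\infty}\ \max_\pm P^\pm_{n,s}(B_{q,t}).
\]
We claim that $h_q(s,t)\to0$ almost surely as $q\to\infty$. Let $f_q(x,y)$ be the
$K(x)$-probability that one of $x_2,\dots,x_d$ lies in $I_q(y)$. It is nonincreasing
in $q$, and Lemma~\ref{lem:lebesgue} gives
\[
h_q(s,t)\le f_q(x_s,x_t)+f_q(\bar x_s,x_t).
\]
There are three cases.

\emph{Case 1: $t\in\{s,\bar s\}$.} By \eqref{eq:separate} for two passes of one node,
$\int f_q(x,x)\lambda(dx)\to0$. So $f_q(x,x)\to0$ for $\lambda$-almost every $x$, and
the claim follows.

\emph{Case 2: $s$ and $t$ belong to different nodes.} By \eqref{eq:separate} for passes
of two nodes, $\iint f_q\,d\lambda\,d\lambda\to0$. The laws of $(x_s,x_t)$ and
$(\bar x_s,x_t)$ are absolutely continuous with respect to $\lambda\otimes\lambda$, and
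the claim follows.

\emph{Case 3: $s$ and $t$ belong to different passes of one node.} Let $\rho$ be the
transposition of $t$ and $\bar s$. In terms of frequencies, $h_q(s,t)$ for $M$ equals
$h_q(s,\bar s)$ for $M^\rho$. By (A2), Case~1 applies to $M^\rho$.

Now the $q$-address of a stub is the same in $M$ and in $M^\sigma$ unless the path from
it meets $S$ before $R_q$. In that case its pass lies on some $e_q(t)$. So the $q$-type
of a node $j\in\N\setminus S$ is the same in both arrays outside $\bigcup_tB_{q,t}$. By
(A2) and (A3), statement \eqref{eq:limit} also holds almost surely for $M^\sigma$. Both
distances in the lemma are therefore at most $\sum_th_q(s,t)$.
\end{proof}

\subsection{Conditional independence}

We call $K(x)$ the \emph{class} of the point $x$, and $\xi_i=K(x_{i1})$ the class of a
node with $d_i\ge1$. A class $\xi$ is \emph{branching} if $\xi(d\ge2)>0$. Let $\nu_\xi$
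be the conditional law under $\lambda$ of $x$ given $K(x)=\xi$. It is carried by the
points of class $\xi$.

\begin{proposition}\label{prop:structure}
The following hold almost surely.
\begin{enumerate}
\item[(i)] All stubs of a node with $d\ge2$ have the same class, and this class is
branching. For almost every branching class $\xi$, the law $\nu_\xi$ is invariant under
reversal.
\item[(ii)] All auxiliary nodes and all nodes with a spare stub share one branching
class $\xi_0$.
\item[(iii)] Given $\cG$ and all the triples $(\xi_i,m_i,d_i)$, the points
$x_{i1},\dots,x_{id_i}$ of all nodes $i\in\N$ are independent, and those of node $i$
have law $\nu_{\xi_i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a permutation $\sigma$ as in (A2) or (A3) sends the stubs $s,t$ to the two
stubs of a pass. Then $x^\sigma_{\sigma s}=\bar x^\sigma_{\sigma t}$.
Lemma~\ref{lem:stable} gives $\|K_q(x_s)-K_q(\bar x_t)\|\to0$, so by
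\eqref{eq:monotone},
\begin{equation}\label{eq:key}
K(x_s)=K(\bar x_t).
\end{equation}

Such a permutation exists for any two distinct stubs of one node. Hence
$K(x_s)=K(x_u)$ for all stubs $s,u$ of the node with $u\ne\bar s$. If $d\ge2$, comparing
$s$ and $\bar s$ with a third stub shows that all the classes coincide. The law of $x_1$
on $\{d\ge2\}$ is $K(x)(d\ge2)\,\lambda(dx)$, which is equivalent to $\lambda$
restricted to the points of branching class. So the common class is branching, and
$K(\bar x)=K(x)$ for almost every $x$ of branching class. Since $\lambda$ is invariant
under reversal, (i) follows.

Let $s$ be open and let $t$ belong to another node, which is auxiliary. The
transposition of $s$ and $\bar t$ is allowed by (A3) and sends $s,t$ to a pass. By
\eqref{eq:key}, $K(x_s)=K(\bar x_t)$ and $K(\bar x_s)=K(x_t)$. Together with (i) this
proves (ii).

Under $Q$, the law of $(m,d,x_2,\dots,x_d)$ given $x_1$ depends only on $\xi=K(x_1)$. So
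given $(\xi,m,d,x_2,\dots,x_d)$, the point $x_1$ has law $\nu_\xi$. Permuting the passes
preserves $Q$, and by (i) it preserves $\xi$. Hence each point has law $\nu_\xi$ given
$(\xi,m,d)$ and the other points. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circles}]
There are no spare stubs, so reversing the first pass does not change the mark. Thus
$K(\bar x)=K(x)$ almost everywhere, and we may forget the signs. Code the classes by
elements of $[0,1]$ and let $\chi$ be the class map. Let $p$ be the law under $Q$ of the
class, attribute and number of passes of a real node; recall that $\ell$ is part of the
attribute. Now apply Proposition~\ref{prop:structure}(iii) and (A4) to the first $n$
real nodes of $\N$.
\end{proof}

\section{Proof of the classification}\label{app:class}

\subsection{Enlarging a node}

Let $\cC$ be the $\sigma$-field generated by the marks and degrees of the nodes of $\N$,
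and by the events that $i$ and $j$ have the same branching class, for $i,j\in\N$.

Fix $D\ge2$ and a finite set $S\subset\N$ of nodes without spare stubs. For each
$i\in S$ with $d_i\ge2$, keep its first two points, discard the others, and add $D-2$
independent \emph{fresh} points with law $\nu_{\xi_i}$. Leave the other nodes of $S$
unchanged. Let $M^*$ be the matching read off from the resulting passes of $S$.

Any two of the fresh and original points of $S$ have the joint law of the points of two
distinct original passes, by Proposition~\ref{prop:structure}(iii). So they satisfy
\eqref{eq:separate}, and $M^*$ is well defined.

\begin{lemma}\label{lem:enlarge}
Given $\cC$, the law of $M^*$ is invariant under every permutation of the stubs at a
node of $S$.
\end{lemma}

\begin{proof}
At an enlarged node, permuting the $D$ passes preserves the law, by
Proposition~\ref{prop:structure}(iii). These permutations and those of the first four
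stubs generate the full symmetric group. It therefore suffices to treat a permutation
$\sigma$ of the first four stubs of an enlarged node, or of the two stubs of a node with
$d=1$.

By (A2), $M^\sigma$ has the same law as $M$. The variables that generate $\cC$ are almost
surely the same for both arrays. For marks and degrees this is clear. For the class
relations it follows from Lemma~\ref{lem:stable}, \eqref{eq:monotone} and
Proposition~\ref{prop:structure}(i). It remains to show that, given $M$, the matching
built from $M^\sigma$ has the law of $\sigma M^*$.

Let $s$ be a stub of an enlarged node. The $q$-address of a fresh point of this node is
distributed as the address of $x_2$ under $K_q(x_s)$ conditioned on $d\ge2$. By
Lemma~\ref{lem:stable}, the two constructions can be coupled so that all fresh points
have the same $q$-addresses with probability tending to one as $q\to\infty$. With
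probability tending to one, the fresh points also lie on distinct edges of $M_{R_q}$ on
which no pass of $S$ lies.

On these events, the fresh passes are inserted into the same edges, with the same
orientations, of $M_{R_q\cup S}$ and of $\sigma M_{R_q\cup S}$. Joining through $R_q$ and
through the discarded passes then gives $M^*$ and $\sigma M^*$. The two conditional laws
do not depend on $q$, so they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

One direction follows from Proposition~\ref{prop:consistent}. For the other, fix $N$ and
$D$. Let $S$ consist of the first auxiliary node, denoted by $b_0$, and those of the
first $N$ real nodes that have positive even degree. Form $M^*$, and let $H$ be the
multigraph obtained by forgetting the numbering of its stubs. Declare the enlarged nodes
to be blocks and the others to be wires. By Lemma~\ref{lem:enlarge}, given $\cC$ and
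$H$, we may regard the ports at the sites as numbered uniformly and independently.

Assign each of the $N$ real nodes to its own site if it belongs to $S$, and to $b_0$
otherwise. Let $p$ be the empirical law of their sites, attributes and degrees, spare
stubs not being counted. We compare $\pi_n$ with the bridged configuration model with
the random parameters $(H,p)$. That model draws $n$ of the $N$ nodes with replacement.
At a cost of $n^2/N$ in total variation they are distinct, and by exchangeability we may
take them to be the first $n$. Let $r$ be their total number of stubs, spare stubs
included, and suppose that $r\le2D$.

Give each sampled node $i\in S$ the first $d_i$ passes of its site. Give the sampled odd
nodes disjoint sets of passes of $b_0$, with $d_i$ passes for node $i$. Join through all
other passes of $M^*$. By Proposition~\ref{prop:structure}(ii) and (iii), the points so
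assigned have the same joint law with the marks as the original points of these nodes.
By (A4), closing the result reproduces $\pi_n$ on the event $r\le2D$.

Now condition on $\cC$ and $H$. In each block, this procedure attaches the stubs of the
sampled nodes to distinct uniformly random ports, and pairs the remaining ports
uniformly. This is a uniform matching of ports and node stubs, conditioned on no two
node stubs being matched together. Removing the conditioning in all blocks costs at most
$r^2/(4D)$. Closing the spare stubs then leaves a uniform matching in $b_0$, by
\eqref{eq:uniform}. What we obtain is the bridged configuration model.

The distance between $\pi_n$ and the mixture over $(H,p)$ is therefore at most
\[
\frac{n^2}{N}+\E\min\Big(1,\frac{r^2}{D}\Big).
\]
The law of $r$ depends only on $n$, so this tends to zero as $N,D\to\infty$. The pair
$(H,p)$ takes countably many values, so each mixture is a limit of finite mixtures.
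\qed

\section{Proof of the de Finetti theorem}\label{app:definetti}

Let $E\in\cG$ be the event that all real nodes of $\N$ with $d\ge1$ share one branching
class. We include the case in which there are no such nodes. Let $G_n$ be obtained by
closing the matching on the first $n$ real nodes, so that $G_n\sim\pi_n$.

\subsection{A single class}\label{app:oneclass}

Condition on $\cC$ and suppose that $E$ holds; note that $E\in\cC$ up to a null set.
Suppose that the first $n$ real nodes have $r\ge1$ passes in total, and let $\xi$ be
their class. This class has positive probability and is branching, so some node $j$ of
class $\xi$ has $d_j\ge2$. We can choose $j$ without a spare stub, by taking an auxiliary
node if $\xi=\xi_0$. The least such $j$ is $\cC$-measurable.

Apply Lemma~\ref{lem:enlarge} with $S=\{j\}$ and $D=\max(r,2)$. It shows that $M^*$ is a
uniform matching of $2D$ stubs. By Proposition~\ref{prop:structure}(iii), the $r$ passes
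of the real nodes have the same conditional law as the first $r$ passes of the enlarged
node. By \eqref{eq:uniform}, their matching is uniform, and it stays uniform after
closing.

Given $E$, the attributes and degrees of the real nodes are exchangeable. De Finetti's
theorem now shows that the laws of $G_n$ given $E$ form a mixture of configuration
families. We have used no moment condition. If all degrees are odd, then $E$ holds almost
surely by Proposition~\ref{prop:structure}(ii). This proves Corollary~\ref{cor:odd}.

\subsection{Bottlenecks}

Condition on $\cG$ and suppose that $E$ fails. We claim that there is a Borel set
$U\subset\mathbb T$ with three properties:
\begin{itemize}
\item almost every node has all or none of its passes in $U$;
\item nodes with a spare stub have no pass in $U$;
\item real nodes with $d\ge1$ have positive probability both inside and outside $U$.
\end{itemize}
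If the points of non-branching class have positive measure, let $U$ be a part of them
with half of that measure. By Proposition~\ref{prop:structure}, only real nodes of degree
two have passes there. Otherwise the class of a real node is branching and not constant.
Split the classes into two sets, each of positive probability for real nodes, and let $U$
correspond to the set that does not contain $\xi_0$. This proves the claim.

Let $S_n$ be the set of those among the first $n$ real nodes that have passes in $U$. It
consists of nodes of even degree. Let $\Lambda$ be the mean measure on $\mathbb T$ of all
passes of a real node, and $\lambda'$ that of its first pass. Then $\Lambda$ is
non-atomic, and it is finite because the mean degree is finite. By the symmetry of $Q$,
the density $\varphi=d\lambda'/d\Lambda$ is positive $\Lambda$-almost everywhere.

Consider a stub of the first real node, at a position $x\in U$. For $c>0$ let $J_n$ be the
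arc of $\Lambda$-measure $c/n$ that starts at $x$ in the direction of the stub. By
Lemma~\ref{lem:lebesgue}, almost surely
\[
n\Lambda(J_n\setminus U)\to0,\qquad n\lambda'(J_n)\to c\,\varphi(x).
\]
If the edge at this stub leaves $S_n$, then either another of the $n$ nodes has a pass in
$J_n\setminus U$, or none has its first pass in $J_n$. The upper limit of the probability
of this is at most $e^{-c\varphi(x)}$, and $c$ is arbitrary. By dominated convergence and
exchangeability, the expected number of edges leaving $S_n$ is $o(n)$. Closing does not
increase this number, because $S_n$ has no spare stubs.

Both $S_n$ and its complement contain a positive limiting fraction of nodes of positive
degree. By \eqref{eq:noloops}, all but $o(n)$ of these are active, in probability. Hence
the laws of $G_n$ given the complement of $E$ satisfy \eqref{eq:bottleneck}.

Configuration families that are not proper, and their mixtures, also satisfy
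\eqref{eq:bottleneck}, since a union of cycles can be split in any proportion by cutting
two edges. Move them from the mixture of Appendix~\ref{app:oneclass} into
$\pi^{\mathrm b}$. This gives the decomposition in Theorem~\ref{thm:definetti}(b). The
family $\pi^{\mathrm b}$ is consistent because $\pi$ and $\pi^{\mathrm c}$ are. If $\pi$
has no bottleneck, then \eqref{eq:bottleneck} forces $w=1$, which is one direction of (a).

\subsection{Proper configuration families have no bottleneck}

This is a first moment argument of the kind used by \citet{Bollobas88}. By dominated
convergence it suffices to treat a single proper family. Let $(p_k)$ be the law of its
number of free stubs, with mean $\mu<\infty$. If $\mu=0$ there are no active nodes, so
assume $\mu>0$. Ignore private loops and nodes with $k=0$, and condition on the degrees.
The number $m$ of stubs satisfies $m/n\to\mu$. Let $h$ be the binary entropy function.

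For a set $S$ in the definition of $\beta_\varepsilon$, let $\alpha_k$ be the fraction of
the nodes of degree $k$ that it contains, and $\alpha$ its fraction of the stubs. Then
$\alpha_k=0$ for odd $k$. Uniformly in $S$ we have $\alpha=\bar\alpha+o(1)$, where
$\bar\alpha=\mu^{-1}\sum_kkp_k\alpha_k$. For large $n$, $\bar\alpha$ lies in
$[\varepsilon',1-\varepsilon']$ with $\varepsilon'=\varepsilon/(2\mu)$.

The probability that exactly $j$ edges leave $S$ is at most
\[
\binom{m}{\alpha m}^{-1}
\frac{2^j\,(m/2)!}{j!\,\big(\frac{\alpha m-j}{2}\big)!\,\big(\frac{(1-\alpha)m-j}{2}\big)!}.
\]
Summed over the possible $j\le\delta n$, this is at most
$\exp\{-n\frac\mu2h(\bar\alpha)+n\omega(\delta)+o(n)\}$, where $\omega(\delta)\to0$ as
$\delta\to0$.

Fix $\Delta$, and group the sets $S$ according to $\alpha$ and $(\alpha_k)_{k\le\Delta}$.
There are polynomially many groups, and each contains at most
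$\exp\{n\sum_{k\le\Delta}p_kh(\alpha_k)+n\sum_{k>\Delta}p_k+o(n)\}$ sets. Taking $\Delta$
large and $\delta$ small, it remains to show that
\[
\Phi=\frac\mu2\,h(\bar\alpha)-\sum_{k\ge1}p_kh(\alpha_k)
\]
is bounded away from zero under the above constraints.

The function $\Phi$ is continuous, and the constraints define a compact subset of
$[0,1]^\N$. By concavity, and because $\alpha_1=0$,
\[
\frac\mu2\,h(\bar\alpha)\ \ge\ \sum_{k\ge1}\frac k2\,p_kh(\alpha_k)\ \ge\
\sum_{k\ge1}p_kh(\alpha_k).
\]
Equality in the first step forces $\alpha_k=\bar\alpha\in(0,1)$ for all $k\ge1$ with
$p_k>0$, so that no odd degree occurs. Equality in the second step then excludes degrees
$k\ge4$. This is impossible for a proper family. Hence $\Phi>0$ on the compact set, and
the proof of Theorem~\ref{thm:definetti} is complete. \qed

\begin{thebibliography}{99}\small

\bibitem[Aldous(1981)]{Aldous}
Aldous, D. J. (1981). Representations for partially exchangeable arrays of random
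variables. \emph{J. Multivariate Anal.} \textbf{11}, 581--598.

\bibitem[Bollob\'as(1980)]{Bollobas80}
Bollob\'as, B. (1980). A probabilistic proof of an asymptotic formula for the number of
labelled regular graphs. \emph{European J. Combin.} \textbf{1}, 311--316.

\bibitem[Bollob\'as(1988)]{Bollobas88}
Bollob\'as, B. (1988). The isoperimetric number of random regular graphs.
\emph{European J. Combin.} \textbf{9}, 241--244.

\bibitem[Borgs et~al.(2016)]{BCCH}
Borgs, C., Chayes, J. T., Cohn, H. and Holden, N. (2016). Sparse exchangeable graphs and
their limits via graphon processes. arXiv:1601.07134.

\bibitem[Borgs et~al.(2017)]{BCCV}
Borgs, C., Chayes, J. T., Cohn, H. and Veitch, V. (2017). Sampling perspectives on sparse
exchangeable graphs. arXiv:1708.03237.

\bibitem[Cai et~al.(2016)]{CCB}
Cai, D., Campbell, T. and Broderick, T. (2016). Edge-exchangeable graphs and sparsity.
\emph{Advances in Neural Information Processing Systems} \textbf{29}.

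\bibitem[Caron and Fox(2014)]{CaronFox}
Caron, F. and Fox, E. B. (2014). Sparse graphs using exchangeable random measures.
arXiv:1401.1137; \emph{J. R. Stat. Soc. Ser. B} \textbf{79} (2017).

\bibitem[Caron et~al.(2017)]{CPR}
Caron, F., Panero, F. and Rousseau, J. (2017). On sparsity, power-law and clustering
properties of graphex processes. arXiv:1708.03120.

\bibitem[Crane and Dempsey(2018)]{CraneDempsey}
Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks.
\emph{J. Amer. Statist. Assoc.} \textbf{113}, 1311--1326.

\bibitem[Diaconis et~al.(2004)]{DMZZ}
Diaconis, P., Mayer-Wolf, E., Zeitouni, O. and Zerner, M. (2004). The Poisson--Dirichlet
law is the unique invariant distribution for uniform split-merge transformations.
\emph{Ann. Probab.} \textbf{32}, 915--938.

\bibitem[Erd\H{o}s et~al.(2021)]{EKMT}
Erd\H{o}s, P. L., Kharel, S. R., Mezei, T. R. and Toroczkai, Z. (2021). Degree-preserving
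graph dynamics: a versatile process to construct random networks. arXiv:2111.11994.

\bibitem[Hoover(1979)]{Hoover}
Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables.
Preprint, Institute for Advanced Study, Princeton.

\bibitem[Janson(2017)]{Janson}
Janson, S. (2017). On edge exchangeable random graphs. arXiv:1702.06396.

\bibitem[Johnson and Pal(2014)]{JohnsonPal}
Johnson, T. and Pal, S. (2014). Cycles and eigenvalues of sequentially growing random
regular graphs. \emph{Ann. Probab.} \textbf{42}, 1396--1437.

\bibitem[Kallenberg(2005)]{Kallenberg}
Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}.
Springer, New York.

\bibitem[Kerov et~al.(1993)]{KOV}
Kerov, S., Olshanski, G. and Vershik, A. (1993). Harmonic analysis on the infinite
symmetric group: a deformation of the regular representation. \emph{C. R. Acad. Sci.
Paris S\'er. I} \textbf{316}, 773--778.

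\bibitem[Kharel et~al.(2022)]{Kharel}
Kharel, S. R., Mezei, T. R., Chung, S., Erd\H{o}s, P. L. and Toroczkai, Z. (2022).
Degree-preserving network growth. \emph{Nature Physics} \textbf{18}, 100--106.

\bibitem[Le~Jan(2015)]{LeJan}
Le Jan, Y. (2015). Markov loops, free field and Eulerian networks. \emph{J. Math. Soc.
Japan} \textbf{67}, 1671--1680.

\bibitem[Najnudel and Nikeghbali(2014)]{NajnudelNikeghbali}
Najnudel, J. and Nikeghbali, A. (2014). On a flow of operators associated to virtual
permutations. In \emph{S\'eminaire de Probabilit\'es XLVI}. Springer.

\bibitem[Orbanz(2017)]{Orbanz}
Orbanz, P. (2017). Subsampling large graphs and invariance in networks. Preprint.

\bibitem[Orbanz and Roy(2015)]{OrbanzRoy}
Orbanz, P. and Roy, D. M. (2015). Bayesian models of graphs, arrays and other
exchangeable random structures. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}
\textbf{37}, 437--461.

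\bibitem[Rinke and Weber(2026)]{RinkeWeber}
Rinke, L.-R. and Weber, S. (2026). Boundedly exchangeable graphs. arXiv:2608.19065.

\bibitem[Spencer and Shalizi(2017)]{SpencerShalizi}
Spencer, N. A. and Shalizi, C. R. (2017). Projective, sparse, and learnable latent
position network models. arXiv:1709.09702.

\bibitem[Tsilevich(2000)]{Tsilevich}
Tsilevich, N. V. (2000). Stationary random partitions of positive integers.
\emph{Theory Probab. Appl.} \textbf{44}, 60--74.

\bibitem[van der Hoorn et~al.(2017)]{HLK}
van der Hoorn, P., Lippner, G. and Krioukov, D. (2017). Sparse maximum-entropy random
graphs with a given power-law degree distribution. arXiv:1705.10261.

\bibitem[van der Hoorn et~al.(2025)]{HSK}
van der Hoorn, P., Stepanyants, H. and Krioukov, D. (2025). Projective limits of
probabilistic symmetries and their applications to random graph limits.
arXiv:2512.02208.

\bibitem[Veitch and Roy(2015)]{VeitchRoy}
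Veitch, V. and Roy, D. M. (2015). The class of random graphs arising from exchangeable
random measures. arXiv:1512.03099.

\bibitem[Werner(2016)]{Werner}
Werner, W. (2016). On the spatial Markov property of soups of unoriented and oriented
loops. In \emph{S\'eminaire de Probabilit\'es XLVIII}. Springer.

\end{thebibliography}
\end{document}
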